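\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[square,numbers]{natbib}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\BIC}{\mathrm{BIC}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Sharp Threshold for the Selection of Pure Noise in Misspecified
Pairwise Accelerated Failure Time Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pairwise accelerated failure time models of transmission require a parametric
family for the contact interval, and that family is rarely exactly right.
Simulations in small households suggest that the error does little harm to
variable selection. We determine how far this robustness extends. We consider
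$n$ individuals in groups of size $N\to\infty$, where the source of each
infection is traced with probability $\pi\to0$. A misspecified exponential or
Weibull model is fitted with some covariates that are independent of the
epidemic. The adaptive LASSO tuned by BIC excludes these covariates with
probability tending to one if and only if $(1/N+\pi)\log n\to\infty$. If this
quantity tends to zero, it selects every one of them as an infectiousness effect
and none as a susceptibility effect. Without tracing, robustness therefore ends
at groups of size $\log n$. The unpenalized estimates become inconsistent at a
second threshold, where $\log n$ is replaced by $\sqrt n$. Under correct
specification, noise is excluded at every group size in this range.
\end{abstract}

\section{Introduction}
Transmission studies are often used to decide which characteristics make a
person more infectious or more susceptible. Pairwise survival analysis does this
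by regression on contact intervals \citep{kenah,sharker}, and Lee et al.\
\citep{lee} recently added variable selection through an adaptive LASSO (ALASSO)
tuned by BIC. Their simulations contain a reassuring finding. In households of
size five, fitting an exponential model to log-logistic contact intervals
increased the estimation error, but ALASSO still averaged at most $0.02$ false
positives for infectiousness or for susceptibility. This suggests that a wrong
family changes the sizes of effects without changing the list of selected
covariates. We ask whether that remains true in larger groups, such as schools,
ships or herds.

Existing theory points toward robustness. Under misspecification, maximum
likelihood estimates the least false parameter, which maximizes the expected log
likelihood \citep{white}. Likelihood ratio statistics for its zero coordinates
remain bounded in probability \citep{kent}, so a BIC penalty eventually dominates
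them. Lu, Goldberg and Fine \citep{lu} proved that ALASSO recovers the support of
the least false parameter in generalized linear and proportional hazards models,
and Lv and Liu \citep{lv} derived corrections to BIC. The usual arguments require
the variance of the score and the curvature of the log likelihood to have the
same order.

Two other lines of work suggest caution. Britton \citep{britton} showed that the
relative infectivity of equally susceptible types is estimated very slowly in one
large population, and Pooley et al.\ \citep{pooley} related the precision of
infectivity estimates to the number and size of contact groups. Both assume a
correct model. In asset pricing, Kan and Zhang \citep{kan} and Gospodinov, Kan and
Robotti \citep{gkr} found that misspecification combined with failure of
identification makes factors independent of the data appear significant. That is
the closest precedent we know for the mechanism studied here. In our setting,
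however, selection can fail even when the coefficient is identified and its
estimator is consistent and asymptotically normal.

In this paper, we find the exact boundary of robustness. The main tool is an
expansion of the pairwise log likelihood that holds over the whole parameter
space and for any number of groups, including one. It shows that
misspecification multiplies the likelihood ratio statistic for an irrelevant
infectiousness covariate by
\[
V=\frac{\sigma^2}{J/N+\rho\pi}
\]
as long as $V=o(\sqrt n)$. The constants are explicit, and in a homogeneous
population $\sigma>0$ for every misspecified contact interval distribution. BIC
protects against noise exactly when $V=o(\log n)$.

Section~\ref{sec:data} describes the data. Section~\ref{sec:methods} defines the
estimators and states the asymptotic results, and Section~\ref{sec:example}
verifies their conditions in a standard model. All proofs are in the Appendix.

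\section{Infectious Disease Data}\label{sec:data}

\subsection{Stochastic S(E)IR Models}
There are $G\ge1$ independent groups of $N$ initially susceptible individuals,
followed over a fixed interval $[0,T]$, and $n=GN$. Individuals carry
independent and identically distributed (iid) marks $U_j$. These may include
latent and infectious periods, relevant covariates and unmeasured frailties. Let
$t_j$ be the infection time of $j$, with $t_j=\infty$ if $j$ escapes through time
$T$. Put $\delta_j=\ind\{t_j\le T\}$ and $\cS_j(t)=\ind\{t\le t_j\}$.

A susceptible $j$ is infected from outside at rate $\mu(t,U_j)$, and by another
member $i$ of the same group at rate
\[
N^{-1}h_N(t-t_i,U_i,U_j),
\]
where $h_N(\tau,\cdot,\cdot)=0$ for $\tau\le0$. The factor $N^{-1}$ keeps the
reproduction number bounded. Sums over $i\ne j$ always run within a group.

\subsection{Observation}
We observe the infection times and the measured parts of the marks. The source
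$\nu_j$ of an infection, with $\nu_j=0$ for the external source, is revealed when
$B_j=1$. The $B_j$ are iid Bernoulli($\pi$) and independent of the epidemic. Thus
$\pi=0$ means that who-infected-whom is not observed. Let $\cH$ be generated by
all marks, infection times, sources and $B_j$.

We also observe iid \emph{noise covariates} $X_j\in\mathbb R^p$, independent of
$\cH$. Their coordinates are independent and bounded, with mean zero and
variance one. Limits are taken with $p\ge1$ fixed, $N\to\infty$ and $\pi\to0$,
at arbitrary rates. There is no restriction on $G$.

\section{Methods}\label{sec:methods}

\subsection{Pairwise AFT likelihood}
Let $a$ and $b$ be the infectiousness and susceptibility coefficients of the
noise covariates. Let $\psi$ collect the baseline parameters and the coefficients
of any relevant covariates, and write $\theta=(\psi,b,a)$. Define
$\kappa(z)=\log\E e^{z^\top X}$ and $w(z,x)=\exp\{z^\top x-\kappa(z)\}$. The
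fitted hazards are
\begin{align*}
r_{0j}(t;\theta)&=w(b,X_j)\,f_0(t,U_j;\psi),\\
r_{ij}(t;\theta)&=N^{-1}w(\gamma a,X_i)\,w(\gamma b,X_j)\,
 f(t-t_i,U_i,U_j;\psi),
\end{align*}
where $\gamma=\gamma(\psi)$. This includes the accelerated failure time (AFT)
model of \citep{lee,sharker} with exponential external contact intervals and
Weibull internal contact intervals of shape $\gamma$. The exponential model has
$\gamma=1$. The terms $\kappa$ only reparameterize the two unpenalized baseline
rates. With $r_j=r_{0j}+\sum_{i\ne j}r_{ij}$, the log likelihood is
\[
\ell(\theta)=\sum_{j=1}^n\Bigl\{\delta_j(1-B_j)\log r_j(t_j;\theta)
+\delta_jB_j\log r_{\nu_jj}(t_j;\theta)
-\int_0^T\cS_j(t)r_j(t;\theta)\dif t\Bigr\}.
\]
The parameter space $\Theta$ is a product of compact intervals, and those for
$a$ and $b$ contain zero in their interiors. Let
$\widetilde\theta=(\widetilde\psi,\widetilde b,\widetilde a)$ maximize $\ell$,
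and put
\[
\ell^\circ=\max_\psi\ell(\psi,0,0),\qquad
\LR=2\{\ell(\widetilde\theta)-\ell^\circ\}.
\]
Given $\cH$, each fitted hazard has mean equal to its value at $a=b=0$. Jensen's
inequality therefore gives
\begin{equation}\label{eq:jensen}
\E\{\ell(\psi,b,a)\mid\cH\}\le\ell(\psi,0,0)
\end{equation}
for every $N$, $G$ and $\pi$. However wrong the family is, the noise covariates
do not improve the expected log likelihood.

\subsection{Adaptive LASSO Estimation}
We penalize $a$, $b$ and $p_0\ge0$ coordinates of $\psi$. Following
\citep{lee,zou}, fix $\eta>1$ and let $\widehat\theta_\lambda$ maximize
\[
\ell(\theta)-\lambda\sum_{k\text{ penalized}}
|\widetilde\theta_k|^{-\eta}|\theta_k|
\]
over $\Theta$. An infinite weight fixes its coordinate at zero. Let
\[
\BIC(\lambda)=-2\ell(\widehat\theta_\lambda)+\mathrm{Eff}(\lambda)\log m,
\]
where $\mathrm{Eff}$ counts nonzero penalized coordinates and $m$ counts the
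ordered pairs ever at risk, including external pairs. We use only
$n\le m\le n^2$. The selected fit
$\widehat\theta=(\widehat\psi,\widehat b,\widehat a)$ is
$\widehat\theta_{\widehat\lambda}$, where $\widehat\lambda$ minimizes BIC over
$[0,\infty)$ to within one unit.

\subsection{Asymptotic properties}
We impose three conditions.
\begin{enumerate}
\item[(A1)] The functions $\mu$ and $h_N$ are uniformly bounded, and $h_N\to h$
uniformly.
\item[(A2)] The functions $f_0$, $f$ and $\gamma$ are smooth in $\psi$, and they
and each of their $\psi$-derivatives are bounded. Both $f_0$ and $\gamma$ exceed
a positive constant, $f\ge0$, and $f=0$ for $\tau\le0$. If $\pi>0$, then $f>0$
wherever $h_N>0$, and
$\int_0^T\sup_\psi(|\nabla_\psi\log f|^2+|\nabla_\psi^2\log f|)h_N\dif\tau$ is
bounded uniformly in $N$ and the marks.
\end{enumerate}
Condition (A2) allows the exponential model, and the Weibull model with an unknown
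shape in a compact subset of $(1,\infty)$.

In a large group, a typical individual $(\bar t,U)$ has infection hazard
$\Lambda(t,U)$ and survival function $S(t,U)$, where
\begin{equation}\label{eq:limit}
\Lambda(t,u)=\mu(t,u)+\E h(t-\bar t,U,u),\qquad
S(t,u)=\exp\Bigl\{-\int_0^t\Lambda(x,u)\dif x\Bigr\}.
\end{equation}
The corresponding fitted hazard and log likelihood per person are
\[
R(t,u;\psi)=f_0(t,u;\psi)+\E f(t-\bar t,U,u;\psi),\qquad
K(\psi)=\E\int_0^T\{(\Lambda\log R-R)S\}(t,U)\dif t.
\]
Let a star denote evaluation at the maximizer $\psi^*$ of $K$, and let $U'$ be a
mark independent of $(\bar t,U)$. Define
\begin{align*}
g(x,u)&=\E\int_0^Tf^*(t-x,u,U')
 \Bigl\{\frac{\Lambda(t,U')}{R^*(t,U')}-1\Bigr\}S(t,U')\dif t,
 \qquad\sigma^2=\E g(\bar t,U)^2,\\
J&=\E\int_0^T\Bigl\{\frac{f^*(t-\bar t,U,U')}{R^*(t,U')}\Bigr\}^2
 \Lambda(t,U')S(t,U')\dif t,\\
\rho&=\E\int_0^Th(t-\bar t,U,U')S(t,U')\dif t.
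\end{align*}
For a person infected at time $x$, the residual $g(x,u)$ is the number of
infections that the fitted model attributes to that person minus the number it
predicts. The constant $\rho$ is the fraction of the population infected
internally.
\begin{enumerate}
\item[(A3)] The maximizer $\psi^*$ is unique and interior, $\nabla^2K(\psi^*)$
is negative definite, and the penalized coordinates of $\psi^*$ are nonzero.
Also, $J>0$ and $\rho>0$.
\end{enumerate}
The curvature in $a$ and the inflation factor are measured by
\[
I=JG+\rho\pi n,\qquad V=\frac{\sigma^2n}{I}=\frac{\sigma^2}{J/N+\rho\pi}.
\]
We say that $Y_n$ has \emph{exact order} $y_n$ if $Y_n/y_n$ and $y_n/Y_n$ are
both $O_p(1)$.

\begin{theorem}\label{thm:mle}
Suppose that (A1)--(A3) hold and $\sigma>0$. Then $\widetilde b=O_p(n^{-1/2})$,
each $|\widetilde a_k|$ has exact order $\min(1,\sqrt n/I)$, and $\LR$ has exact
order $\min(\sqrt n,V)$. Moreover:
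\begin{enumerate}[(i)]
\item If $I/\sqrt n\to\infty$, then
\[
\frac{\gamma^*I}{\sigma\sqrt n}\,\widetilde a\to_d\mathcal N(0,\mathrm{Id}_p),
\qquad\frac{\LR}{V}\to_d\chi^2_p.
\]
\item If $I/\sqrt n\to0$, $X$ is uniform on $\{-1,1\}^p$, and $a$ ranges over
$[-A,A]^p$, then $\widetilde a$ and $\widehat a$ each converge in distribution
to the uniform law on $\{-A,A\}^p$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:mle} shows that $\widetilde a$ is consistent if and only if
$(1/N+\pi)\sqrt n\to\infty$. Even then, the usual likelihood ratio test rejects
the true hypothesis $a=b=0$ with probability tending to one. In case (ii), each
coin toss is assigned the largest effect on infectiousness that the parameter
space allows, with a random sign.

\begin{theorem}\label{thm:select}
Suppose that (A1)--(A3) hold and $\sigma>0$. Then the $p_0$ penalized coordinates
of $\psi$ are retained with probability tending to one. Moreover:
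\begin{enumerate}[(i)]
\item If $V/\log n\to0$, then $\Pr(\widehat a=0,\ \widehat b=0)\to1$.
\item If $V/\log n\to\infty$, then
$\Pr(\widehat a_k\ne0\text{ for every }k,\ \widehat b=0)\to1$.
\item If $\liminf V/\log n>0$, then $\liminf\Pr(\widehat a\ne0)>0$. If $p=1$ and
$V/\log m\to_p v_0\in(0,\infty)$, then
\[
\Pr(\widehat a\ne0)\to\Pr(\chi^2_1>1/v_0).
\]
\item If $I=O(\sqrt n)$, then for any $\lambda=o_p(\sqrt n)$, however chosen,
$\widehat\theta_\lambda$ has every $a_k\ne0$ with probability tending to one.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) show that selection is consistent if and only if
\begin{equation}\label{eq:threshold}
(1/N+\pi)\log n\to\infty.
\end{equation}
Without tracing, this says $N=o(\log n)$. In larger groups the traced fraction
must be much greater than $1/\log n$, so even $n^{0.99}$ known sources are too
few. Part (iv) shows that a fixed grid of tuning parameters does not in general
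avoid the problem.

\begin{theorem}\label{thm:safe}
Suppose that (A1)--(A3) hold.
\begin{enumerate}[(i)]
\item If the model is correct, so that $\mu=f_0^*$ and $h_N=f^*$, then
$\LR=O_p(1)$ and $\Pr(\widehat a=0,\ \widehat b=0)\to1$.
\item If $\pi n\to\infty$, then, whether or not the model is correct, the
statistic $\LR$ computed from the log likelihood of the traced infections alone,
\[
\ell^{\mathrm{tr}}(\theta)=\sum_j\Bigl\{\delta_jB_j\log r_{\nu_jj}(t_j;\theta)
-\pi\int_0^T\cS_j(t)r_j(t;\theta)\dif t\Bigr\},
\]
is $O_p(1)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:safe} shows that the failure needs both misspecification and
untraced infections. The traced infections alone give bounded evidence for a
noise covariate. Adding the other infections, correctly recorded, makes that
evidence diverge.

\section{Misspecified Contact Intervals in a Homogeneous Population}
\label{sec:example}

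\begin{proposition}\label{prop}
Suppose that (A1) holds, $\mu$ and $f_0$ are positive and do not depend on time
or marks, and $h$ and $f$ do not depend on marks.
\begin{enumerate}[(i)]
\item If (A2)--(A3) hold and $f^*>0$ on some interval $(0,\tau_0)$, then
$\sigma=0$ if and only if $f_0^*=\mu$ and $f^*=h$ almost everywhere on $(0,T)$.
\item Consider the exponential model $f=\beta\,\ind\{0<\tau\le\iota\}$, with
$\psi=(\log f_0,\log\beta)$ in a sufficiently large box. Then (A3) holds if
$\Lambda(t)$ and the prevalence $F(t)=\Pr(t-\iota\le\bar t<t)$ are positively
correlated under the measure $S(t)\dif t$ on $[0,T]$. This is the case if
$T\le\iota$ and $h$ is nondecreasing and not identically zero on $(0,T)$.
\end{enumerate}
\end{proposition}

Thus every fixed departure from the fitted family gives $\sigma>0$, however small
it is. For example, take log-logistic contact intervals of shape $2$, as in the
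simulations of \citep{lee}, with rate $(\alpha/N)^{1/2}$ and infectious period
$\iota\ge T$. Then $h_N(\tau)=2\alpha\tau/(1+\alpha\tau^2/N)\to2\alpha\tau$ on
$(0,\iota]$. Theorems~\ref{thm:mle} and~\ref{thm:select} therefore apply to the
exponential fit.

\section{Discussion}
By \eqref{eq:jensen}, the false discoveries cannot be seen by studying the least
false parameter. They come from fluctuations. A wrong infectiousness profile
leaves each case with a residual of order one, so the chance correlation of
these residuals with a noise covariate gives a score of order $\sqrt n$. The
opposing curvature is only of order $G+\pi n$, because the covariate nearly
averages out of each total hazard. Susceptibility covariates are not averaged in
this way. In large groups with little tracing, a selected infectiousness effect
therefore deserves more scrutiny than a selected susceptibility effect.

These results do not conflict with the oracle theorem of \citep{lee}, which
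assumes that who-infected-whom is observed. They are asymptotic, concern global
maximizers on a compact set, and require the coefficients of any relevant
covariates to satisfy (A3). The true contact interval distribution is essentially
arbitrary, but covariates must multiply the fitted hazard. Fitted log-logistic
models, for which the proof of \eqref{eq:jensen} does not apply, remain to be
studied.

\begin{thebibliography}{99}
\bibitem{britton} Britton, T. (1998). Estimation in multitype epidemics.
\emph{J. R. Stat. Soc. B} 60, 663--679.
\bibitem{fpp} Forien, R., G. Pang, and \'E. Pardoux (2021). Epidemic models with
varying infectivity. \emph{SIAM J. Appl. Math.} 81, 1893--1930.
\bibitem{gkr} Gospodinov, N., R. Kan, and C. Robotti (2014).
Misspecification-robust inference in linear asset-pricing models with irrelevant
risk factors. \emph{Rev. Financ. Stud.} 27, 2139--2170.
\bibitem{kan} Kan, R. and C. Zhang (1999). GMM tests of stochastic discount
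factor models with useless factors. \emph{J. Financ. Econ.} 54, 103--127.
\bibitem{kenah} Kenah, E. (2011). Contact intervals, survival analysis of
epidemic data, and estimation of $R_0$. \emph{Biostatistics} 12, 548--566.
\bibitem{kent} Kent, J. T. (1982). Robust properties of likelihood ratio tests.
\emph{Biometrika} 69, 19--27.
\bibitem{lee} Lee, J., P. M. Schnell, G. A. Rempala, and E. Kenah (2026).
Variable selection for infectious disease transmission via penalized pairwise
accelerated failure time models. arXiv:2610.00176.
\bibitem{lu} Lu, W., Y. Goldberg, and J. P. Fine (2012). On the robustness of the
adaptive lasso to model misspecification. \emph{Biometrika} 99, 717--731.
\bibitem{lv} Lv, J. and J. S. Liu (2014). Model selection principles in
misspecified models. \emph{J. R. Stat. Soc. B} 76, 141--167.
\bibitem{pooley} Pooley, C., G. Marion, S. Bishop, and A. Doeschl-Wilson (2022).
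Optimal experimental designs for estimating genetic and non-genetic effects
underlying infectious disease transmission. \emph{Genet. Sel. Evol.} 54.
\bibitem{sharker} Sharker, Y. and E. Kenah (2019). Pairwise accelerated failure
time models for infectious disease transmission with external sources of
infection. arXiv:1901.04916.
\bibitem{sznitman} Sznitman, A.-S. (1991). Topics in propagation of chaos.
\emph{Lecture Notes in Math.} 1464, 165--251.
\bibitem{titchmarsh} Titchmarsh, E. C. (1926). The zeros of certain integral
functions. \emph{Proc. London Math. Soc.} 25, 283--302.
\bibitem{white} White, H. (1982). Maximum likelihood estimation of misspecified
models. \emph{Econometrica} 50, 1--25.
\bibitem{zou} Zou, H. (2006). The adaptive lasso and its oracle properties.
\emph{J. Amer. Statist. Assoc.} 101, 1418--1429.
\end{thebibliography}

\appendix
\section*{Appendix}
Write $\phi=(\psi,b)$, $\phi^*=(\psi^*,0)$, $\ell_0(\phi)=\ell(\phi,0)$ and
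$\Delta(\phi,a)=\ell(\phi,a)-\ell_0(\phi)$. Put
\[
e(a)=\sqrt n|a|+I|a|^2,\qquad s=\min(1,\sqrt n/I),\qquad\Gamma=s\sqrt n.
\]
Since $I=o(n)$, we have $\Gamma\to\infty$ and $\sup_ae(a)/n\to0$. The letters $c$
and $C$ denote positive constants. All $O_p$ and $o_p$ terms are uniform in
$\theta$, and inequalities between random quantities may fail on events whose
probability tends to zero.

On a fixed box in $\mathbb R^D$, the Sobolev inequality bounds the $C^k$ norm of
a function by the $L^2$ norms of its derivatives up to order $k+D$. Hence, for
smooth random functions $Y_n$,
\begin{equation}\label{eq:sobolev}
\sup_\theta\E|\partial^\alpha Y_n(\theta)|^2\le C_\alpha y_n^2
\text{ for all }\alpha
\quad\Longrightarrow\quad
\|Y_n\|_{C^k}=O_p(y_n)\text{ for all }k.
\end{equation}
Lemmas~\ref{lem:lln}--\ref{lem:local} assume only (A1)--(A3).

\subsection*{Expansion of the log likelihood}
Let $d_i$ be the number of infections traced to individual $i$, and let
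$d=\sum_{i=1}^nd_i$. Define
\begin{gather*}
\xi_i=w(\gamma a,X_i)-1,\qquad
q_{ij}(t)=\frac{Nr_{ij}(t;\phi,0)}{r_j(t;\phi,0)},\qquad
D_j(t)=\frac1N\sum_{i\ne j}\xi_iq_{ij}(t),\\
k_{ij}=\delta_j(1-B_j)q_{ij}(t_j)-\int_0^T\cS_j(t)q_{ij}(t)r_j(t;\phi,0)\dif t,
\qquad M_i=\frac1N\sum_{j\ne i}k_{ij}.
\end{gather*}
By (A2), these functions and each of their $\theta$-derivatives are bounded.
Since $r_j(t;\theta)=r_j(t;\phi,0)\{1+D_j(t)\}$, we have the identity
\begin{equation}\label{eq:decomp}
\Delta=L+L'-Q-d\,\kappa(\gamma a),
\end{equation}
where
\begin{gather*}
L=\sum_i\xi_iM_i,\qquad L'=\gamma a^\top\sum_id_iX_i,\\
Q=\sum_j\delta_j(1-B_j)\bigl[D_j(t_j)-\log\{1+D_j(t_j)\}\bigr].
\end{gather*}
Extend $K(\psi)$ to $K(\phi)$ by replacing $R$ with
$R_b=w(b,X)f_0+w(\gamma b,X)(R-f_0)$ and averaging over $X$ as well.

\begin{lemma}\label{lem:lln}
We have $n^{-1}\{\ell_0-\ell_0(\phi^*)\}\to_pK-K(\phi^*)$ in $C^2$. At
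$\phi=\phi^*$,
\[
\frac1n\sum_iM_i^2\to_p\sigma^2,\qquad
\frac1{GN^2}\sum_j\sum_{i\ne j}\delta_j(1-B_j)q_{ij}(t_j)^2\to_pJ.
\]
Finally, $d=\{\rho+o_p(1)\}\pi n+O_p(\sqrt{\pi n})$ and $\E d_i^2\le C\pi$.
\end{lemma}

\begin{proof}
We use the standard mean-field coupling; see \citep{sznitman}, and \citep{fpp}
for epidemic limits of this type. Give each $j$ an independent unit Poisson
process on $[0,T]\times[0,\infty)$, and infect $j$ at the first point below its
total true hazard. Two hazards give different infection times only if a point
falls between them. The map defining $\Lambda$ in \eqref{eq:limit} therefore sends
two hazards to functions that differ at time $t$ by at most $C$ times the
integral over $[0,t]$ of their uniform distance. Picard iteration gives a unique
bounded solution.

Let $\bar t_j$ be generated from the same Poisson process with hazard
$\Lambda(t,U_j)$. The pairs $\bar\zeta_j=(\bar t_j,U_j)$ are iid. With
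$\epsilon(t)=\Pr(t_j\ne\bar t_j,\ t_j\wedge\bar t_j\le t)$, replacing each $t_i$
by $\bar t_i$ in the hazard of $j$ gives
\[
\epsilon(t)\le C\int_0^t\epsilon(x)\dif x+C(N^{-1/2}+\|h_N-h\|_\infty).
\]
Thus $\epsilon(T)\to0$ by Gronwall's inequality. Write $\zeta_j=(t_j,U_j)$, and
let $\bar\zeta$ be an independent copy of $\bar\zeta_j$. For every bounded
measurable function $H$,
\begin{equation}\label{eq:average}
\frac1N\sum_{i\ne j}H(\zeta_i,\zeta_j)
-\E\{H(\bar\zeta,\bar\zeta_j)\mid\bar\zeta_j\}\to0\quad\text{in }L^1.
\end{equation}
Such $L^1$ bounds are preserved by averaging over any number of groups.

By \eqref{eq:average}, we may replace $r_j(t;\phi,0)$ by its limit $R_b$, both at
fixed $t$ and at $t=t_j$. These hazards are bounded away from zero. We may also
replace $1-B_j$ by $1$, since $\pi\to0$. Given $U_j$, the time $\bar t_j$ has
density $\Lambda S$ on $[0,T]$. A second use of \eqref{eq:average} then gives
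$M_i-g(\bar\zeta_i)\to0$ in $L^1$ at $\phi^*$. It also handles the sum over $i$ of
$q_{ij}^2$, and the law of large numbers gives the two displayed limits.

In the same way,
$n^{-1}\sum_j\{\delta_j\log r_j(t_j)-\int\cS_jr_j\}\to_pK(\phi)$ at each
$(\phi,0)$. This average has bounded derivatives of every order, so the
convergence holds in $C^2$ by the Arzel\`a--Ascoli theorem. The rest of $\ell_0$
is $\sum_j\delta_jB_j\log(r_{\nu_jj}/r_j)(t_j)$. By (A2), the suprema of its
first and second derivatives have expectation $O(\pi n)=o(n)$.

The number of internal infections has compensator $\{\rho+o_p(1)\}n$ by
\eqref{eq:average}, and its martingale part is $O_p(\sqrt n)$. Binomial thinning
gives the formula for $d$. Each individual infects others at a bounded total
rate, so $d_i$ is stochastically dominated by a Poisson variable of mean $C\pi$.
\end{proof}

Let $v(a)=\Var w(\gamma^*a,X)$, and let $W$ be the centered Gaussian process with
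the same covariance as $a\mapsto w(\gamma^*a,X)$.

\begin{lemma}\label{lem:expand}
Uniformly on $\Theta$,
\begin{equation}\label{eq:bounds}
\Delta\le O_p(\sqrt n)|a|,\qquad|\nabla_\phi\Delta|\le O_p(1)e(a),\qquad
|\nabla_a\Delta|\le O_p(1)(\sqrt n+I|a|).
\end{equation}
Moreover, $Z_n=n^{-1/2}L(\phi^*,\cdot)\to_d\sigma W$ in $C^1$, and
\begin{equation}\label{eq:expand}
\Delta(\phi^*,a)=\sqrt nZ_n(a)-\tfrac12JG\,v(a)-\rho\pi n\,\kappa(\gamma^*a)
+o_p(1)e(a).
\end{equation}
\end{lemma}

\begin{proof}
Given $\cH$, each derivative of $\xi_i$ is a centered function of $X_i$, and each
derivative of $k_{ij}$ is a function of $X_j$. The products indexed by $(i,j)$ and
$(i',j')$ are therefore orthogonal unless $i=i'$ or $(i,j)=(j',i')$. There are
$O(GN^3)$ such combinations, so $\E|\partial^\alpha L|^2\le C_\alpha n$. By
\eqref{eq:sobolev}, $\|L\|_{C^3}=O_p(\sqrt n)$. Similarly,
$\E|\sum_id_iX_i|^2\le C\pi n$ gives $\|L'\|_{C^3}=O_p(\sqrt{\pi n})$.

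Given $\cH$ and $X_j$, each $\partial^\alpha D_j(t_j)$ is an average of bounded
independent centered variables. Its fourth moment is thus $O(N^{-2})$. Also,
$1+D_j$ is a convex combination of $1$ and the $w(\gamma a,X_i)$, so it lies in a
fixed compact subset of $(0,\infty)$. Since $x-\log(1+x)$ equals $x^2$ times a
smooth function,
\[
|\partial^\alpha\{D_j-\log(1+D_j)\}|
\le C_\alpha\sum_{\alpha'\le\alpha}|\partial^{\alpha'}D_j|^2.
\]
By Minkowski's inequality, the contribution of one group to $\partial^\alpha Q$
has bounded second moment. The groups are independent given $\cH$, so
\eqref{eq:sobolev} yields
\begin{equation}\label{eq:Q}
\|Q\|_{C^3}=O_p(G),\qquad\|Q-\E(Q\mid\cH)\|_{C^1}=O_p(\sqrt G).
\end{equation}
For every $\phi$, the terms $L$ and $L'$ vanish at $a=0$. The terms $Q$ and
$d\kappa(\gamma a)$ are nonnegative and vanish there together with their
$a$-gradients. Since $\E d\le\pi n$, Taylor's theorem gives \eqref{eq:bounds}.

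At $\phi^*$, the $q_{ij}(t_j)$ and $M_i$ are $\cH$-measurable. Hence
\[
\E\{D_j(t_j)^2\mid\cH\}=\frac{v(a)}{N^2}\sum_{i\ne j}q_{ij}(t_j)^2,\qquad
\E\{|D_j(t_j)|^3\mid\cH\}\le\frac{C|a|^3}{N^{3/2}}.
\]
Lemma~\ref{lem:lln} and \eqref{eq:Q} now give
\begin{equation}\label{eq:Qstar}
Q(\phi^*,a)=\tfrac12JG\,v(a)+o_p(G)|a|^2+O_p(\sqrt G)|a|.
\end{equation}
Because $G+\pi n=o(n)$, substitution in \eqref{eq:decomp} proves
\eqref{eq:expand}. Finally, the $M_i$ are bounded and
$n^{-1}\sum M_i^2\to_p\sigma^2$. The Lindeberg theorem, applied given $\cH$, gives
the finite-dimensional limits of $Z_n$. The $C^3$ bound on $L$ gives tightness in
$C^1$.
\end{proof}

\subsection*{Localization}
Let $\psi^\circ$ be an $\cH$-measurable maximizer of $\ell(\psi,0,0)$. Put
\[
\phi^\circ=(\psi^\circ,0),\qquad y=\sqrt n|\phi-\phi^\circ|,\qquad
P(a)=\ell(\phi^\circ,a)-\ell^\circ.
\]

\begin{lemma}\label{lem:local}
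We have $\phi^\circ\to_p\phi^*$, the function $P$ has the expansion
\eqref{eq:expand}, and
\begin{align}
\ell(\phi,a)-\ell(\phi^\circ,a)&\le O_p(1)\{1+e(a)/\sqrt n\}y-cy^2,
\label{eq:profile}\\
\ell(\phi,a)-\ell^\circ&\le O_p(1)(1+\sqrt n|a|)-cI|a|^2-cy^2.
\label{eq:global}
\end{align}
Any random $\theta=(\phi,a)$ with $\ell(\theta)\ge\ell(\widetilde\theta)-O_p(1)$
satisfies
\begin{equation}\label{eq:near}
|a|=O_p(s),\quad y=O_p(1),\quad\ell(\theta)=\ell^\circ+P(a)+O_p(1),\quad
\nabla_b\ell(\theta)=O_p(\sqrt n).
\end{equation}
So does a maximizer of $\ell$ subject to $a_k=0$.
\end{lemma}

\begin{proof}
For fixed $(t,U)$, the ratio $R_b/R$ is bounded and has mean one. It is a function
of $b^\top X$ with derivative at least $c$, so its variance is at least $c|b|^2$.
Since $\log x\le x-1-c(x-1)^2$ for bounded positive $x$, and
$\E\int\Lambda S\ge\rho>0$, we get $K(\psi,b)\le K(\psi,0)-c|b|^2$. With (A3),
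this gives $K(\phi)\le K(\phi^*)-c|\phi-\phi^*|^2$. In particular,
$\nabla^2K(\phi^*)$ is negative definite.

By Lemma~\ref{lem:lln}, $\phi^\circ\to_p\phi^*$, and so
$\nabla_\psi\ell_0(\phi^\circ)=0$. The gradient $\nabla_b\ell_0(\phi^\circ)$ is a
linear combination of the $X_j$ with bounded $\cH$-measurable coefficients, so it
is $O_p(\sqrt n)$. Use Taylor's theorem in a small fixed ball around $\phi^*$ and
uniform convergence outside it. This gives
$\ell_0(\phi)-\ell^\circ\le O_p(1)y-cy^2$ for all $\phi$. The bound on
$\nabla_\phi\Delta$ then gives \eqref{eq:profile} and
$P(a)=\Delta(\phi^*,a)+o_p(1)e(a)$.

The right side of \eqref{eq:profile} is at most
$O_p(1)\{1+e(a)^2/n\}-cy^2/2$, and $e(a)^2/n=o(1)e(a)$. The function $\kappa$ is
strongly convex on compact sets, so
\[
\kappa(\gamma^*a)\ge c|a|^2,\qquad
v(a)\ge\kappa(2\gamma^*a)-2\kappa(\gamma^*a)\ge c|a|^2.
\]
Adding the expansion of $P$ proves \eqref{eq:global}.

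For either kind of $\theta$ in the last two assertions, the left sides of
\eqref{eq:profile} and \eqref{eq:global} are at least $-O_p(1)$. First,
\eqref{eq:global} and compactness give $|a|=O_p(s)$, so $e(a)=O_p(\sqrt n)$. Next,
\eqref{eq:profile} gives the second and third claims in \eqref{eq:near}. The last
follows from $\nabla^2\ell_0=O_p(n)$ and \eqref{eq:bounds}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:mle}}
\begin{proof}
Lemma~\ref{lem:local} gives $\widetilde b=O_p(n^{-1/2})$,
$\widetilde a=O_p(s)$ and $\LR=2\max P+O_p(1)=O_p(\Gamma)$. Define
\[
\Omega_k=\ell(\widetilde\theta)-\max_{a_k=0}\ell
=\max P-\max_{a_k=0}P+O_p(1).
\]
We show that
\begin{equation}\label{eq:gap}
\Gamma/\Omega_k=O_p(1)\qquad\text{for every }k.
\end{equation}
By passing to subsequences, it suffices to treat two cases.

\medskip\noindent\textbf{Case 1:} $I/\sqrt n\to\infty$.
Here $s\to0$ and $\Gamma=Is^2=n/I$. As $a\to0$, both $v(a)$ and
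$2\kappa(\gamma^*a)$ equal $\gamma^{*2}|a|^2+O(|a|^3)$. Also
$\nabla W(0)=\gamma^*Z$, with $Z$ standard normal in $\mathbb R^p$. By
\eqref{eq:expand}, uniformly on compact sets of $x$,
\[
P(sx)/\Gamma\to_d\sigma\gamma^*x^\top Z-\tfrac12\gamma^{*2}|x|^2.
\]
The rescaled maximizers are tight by Lemma~\ref{lem:local}. Therefore
\[
\widetilde a/s\to_d\sigma Z/\gamma^*,\qquad\LR/\Gamma\to_d\sigma^2|Z|^2,\qquad
\Omega_k/\Gamma\to_d\sigma^2Z_k^2/2.
\]
This proves (i), and \eqref{eq:gap} in this case.

\medskip\noindent\textbf{Case 2:} $G/\sqrt n\to c_1<\infty$ and
$\pi\sqrt n\to c_2<\infty$.
Here $\Gamma$ has order $\sqrt n$, and in the uniform norm
\[
P/\sqrt n\to_dP_\infty,\qquad
P_\infty(a)=\sigma W(a)-\tfrac12c_1Jv(a)-c_2\rho\kappa(\gamma^*a).
\]
On the slice $\{a_k=0\}$, the variable $w(\gamma^*a,X)$ does not involve $X_k$,
and its $a_k$-derivative is $\gamma^*X_kw(\gamma^*a,X)$. The restrictions of $W$
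and $\partial_kW$ to the slice are thus uncorrelated, hence independent, and
$\partial_kW$ has positive variance at each point. Choose a maximizer of
$P_\infty$ on the slice as a measurable function of the restriction of $W$. Given
that restriction, $\partial_kP_\infty$ at the maximizer is a nondegenerate normal
variable, so it is almost surely nonzero. Since $a_k$ can move in either
direction, $\max P_\infty>\max_{a_k=0}P_\infty$ almost surely. This proves
\eqref{eq:gap}.

\medskip
Now $\LR\ge2\Omega_k$. Setting $\widetilde a_k$ to zero and using
\eqref{eq:bounds} also gives $\Omega_k\le O_p(\sqrt n)|\widetilde a_k|$. The two
exact orders follow from \eqref{eq:gap}.

In (ii), $P_\infty=\sigma W$ and
$w(\gamma^*a,X)=\prod_k\{1+X_k\tanh(\gamma^*a_k)\}$. Hence
\[
W(a)=\sum_{\emptyset\ne E\subseteq\{1,\dots,p\}}Z_E
\prod_{k\in E}\tanh(\gamma^*a_k)
\]
with independent standard normal $Z_E$. The values at the vertices of the cube
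are almost surely distinct, and every other value is a nontrivial convex
combination of them. The unique maximizer is therefore a vertex. It is uniform
because sign changes preserve the law of $W$.

Comparison with $\BIC(0)$ gives, in every regime,
\begin{equation}\label{eq:bic0}
\ell(\widehat\theta)\ge\ell(\widetilde\theta)-C\log n.
\end{equation}
In (ii), $e(a)\le C\sqrt n$. By \eqref{eq:profile} and \eqref{eq:bic0}, both
$\widetilde a$ and $\widehat a$ maximize $P$ to within $o_p(\sqrt n)$. Both
therefore converge in distribution to the unique maximizer of $W$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:select}}
\begin{proof}
We compare $\widehat\lambda$ with two deterministic tuning parameters. All
weights are bounded below because $\Theta$ is compact. By
Lemma~\ref{lem:local} and (A3), the weights on $\psi$ are $O_p(1)$.

\medskip\noindent\textit{A fit without noise covariates.}
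Take $\lambda_0=\sqrt n(\log n)^{1/4}$. Since $\Delta\le O_p(\sqrt n)|a|$,
replacing any $a\ne0$ by zero increases the penalized criterion. At $a=0$, the
gradient $\nabla_b\ell_0$ is uniformly $O_p(n)$, whereas
$\lambda_0|\widetilde b_k|^{-\eta}/n\to_p\infty$. Thus
$\widehat\theta_{\lambda_0}$ has $a=b=0$. Comparison with $(\phi^\circ,0)$ gives
\[
\ell(\widehat\theta_{\lambda_0})-\ell^\circ\ge-O_p\{(\log n)^{1/4}\}\,y.
\]
By \eqref{eq:profile}, $y=O_p\{(\log n)^{1/4}\}$. Consequently,
\begin{equation}\label{eq:bicnull}
\BIC(\widehat\lambda)\le-2\ell^\circ+p_0\log m+o_p(\log n).
\end{equation}
In particular, $\ell(\widehat\theta)\ge\ell^\circ-O_p(\log n)$. By
\eqref{eq:global}, $y^2=O_p(\sqrt n)$ at $\widehat\theta$. So
$\widehat\psi\to_p\psi^*$, and the $p_0$ penalized coordinates are retained. If a
noise coefficient is also retained, then
$\BIC(\widehat\lambda)\ge-2\ell(\widetilde\theta)+(p_0+1)\log m$. Hence
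\begin{equation}\label{eq:need}
(\widehat a,\widehat b)\ne0\quad\Longrightarrow\quad\LR\ge\log m-o_p(\log n).
\end{equation}
So far we have not used $\sigma>0$. Part (i) follows because $\LR=O_p(V)$.

\medskip\noindent\textit{A fit with every infectiousness coefficient.}
By Theorem~\ref{thm:mle}, the weighted $\ell_1$ norm of
$(\phi^\circ,\widetilde a)$ is $\sum_k|\widetilde a_k|^{1-\eta}+O_p(1)
=O_p(s^{1-\eta})$. Comparison with this point and \eqref{eq:near} give,
simultaneously for all $\lambda$,
\begin{equation}\label{eq:loss}
\ell(\widehat\theta_\lambda)\ge\ell(\widetilde\theta)-O_p(1)
-\lambda\,O_p(s^{1-\eta}).
\end{equation}
If $I=O(\sqrt n)$ and $\lambda=o_p(\sqrt n)$, this loss is $o_p(\Gamma)$. Then
\eqref{eq:gap} proves (iv).

Now take $\lambda_1=s^{\eta-1}$. By \eqref{eq:loss}, the conclusions
\eqref{eq:near} hold at $\widehat\theta_{\lambda_1}$. In particular, its $b$
coordinates are interior. If one of them were nonzero, the first-order condition
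would give
\[
O_p(\sqrt n)=\Bigl|\frac{\partial\ell}{\partial b_k}\Bigr|
=\lambda_1|\widetilde b_k|^{-\eta}
=\sqrt n\,\Gamma^{\eta-1}|\sqrt n\,\widetilde b_k|^{-\eta}.
\]
This has probability tending to zero, because $\Gamma\to\infty$ and $\eta>1$.
Thus
\begin{equation}\label{eq:bicfull}
\BIC(\widehat\lambda)\le-2\ell(\widetilde\theta)+(p_0+p)\log m+O_p(1).
\end{equation}

In (ii), $\Gamma/\log n\to\infty$. By \eqref{eq:gap} and \eqref{eq:bic0}, every
$\widehat a_k$ is nonzero. Any further nonzero coordinate would contradict
\eqref{eq:bicfull}, so $\widehat b=0$.

\medskip\noindent\textit{The critical window.}
If $\widehat a=0$, then $\ell(\widehat\theta)\le\ell^\circ+O_p(1)$ by
\eqref{eq:global}. Together with \eqref{eq:bicfull}, this gives
\begin{equation}\label{eq:suff}
\widehat a=0\quad\Longrightarrow\quad\LR\le p\log m+O_p(1).
\end{equation}
Along subsequences where $V/\log n\to\infty$, part (ii) applies. Where $V/\log n$
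has a finite positive limit, Theorem~\ref{thm:mle}(i) gives
$\LR/V\to_d\chi^2_p$. This law has unbounded support, so \eqref{eq:suff} proves
the first claim of (iii). For $p=1$, \eqref{eq:need} and \eqref{eq:suff} show that
$\Pr(\widehat a\ne0)-\Pr(\LR>\log m)\to0$, which proves the second.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:safe}}
\begin{proof}
\noindent\textit{(i) Correct specification.}
Include all marks and noise covariates in the filtration at time zero. The
infection counting process $\mathcal N_j$ has intensity
$\cS_jr_j(\cdot\,;\phi^*,0)$, and $D_j$ is predictable. At $\phi^*$,
\[
L=\sum_j\int_0^TD_j(t)\{\mathrm d\mathcal N_j(t)-\cS_j(t)r_j(t;\phi^*,0)\dif t\}
-\sum_i\frac{\xi_i}N\sum_{j\ne i}\delta_jB_jq_{ij}(t_j).
\]
Each $a$-derivative of the first sum has second moment $O(n/N)=O(G)$ by the
martingale isometry. For the second sum, conditioning on $\cH$ gives the bound
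$C\sum_i\E(N^{-1}\sum_{j\ne i}B_j)^2\le C\pi n$. Combining \eqref{eq:sobolev},
\eqref{eq:decomp}, \eqref{eq:Qstar} and Lemma~\ref{lem:lln}, we obtain
\[
\Delta(\phi^*,a)\le O_p(\sqrt I)|a|-cI|a|^2.
\]
The score $\nabla\ell_0(\phi^*)$ is the terminal value of a martingale with
variance $O(n)$, by (A2). Hence the proof of \eqref{eq:profile} applies with
$\phi^*$ in place of $\phi^\circ$, and
\[
\ell(\phi,a)-\ell_0(\phi^*)\le O_p(1)\{1+e(a)^2/n\}+O_p(\sqrt I)|a|-cI|a|^2.
\]
Since $e(a)^2/n\le C+o(I)|a|^2$, the right side is bounded above by $O_p(1)$.
Thus $\LR=O_p(1)$, and \eqref{eq:need} completes the proof.

\medskip\noindent\textit{(ii) Traced infections.}
Let $Y(\theta)=\ell^{\mathrm{tr}}(\psi,b,a)-\ell^{\mathrm{tr}}(\psi,0,0)$. The
cumulative hazard terms of $Y$ are centered given $\cH$. By Lemma~\ref{lem:lln},
\[
\E(Y\mid\cH)\le-d\{\kappa(\gamma a)+\kappa(\gamma b)\}\le-c\pi n|(a,b)|^2.
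\]
Each derivative of the centered event terms has second moment $O(\pi n)$, as for
$L'$. In the cumulative hazard terms, disjoint pairs are uncorrelated given
$\cH$, so the corresponding bound is $O(\pi^2n)$. By \eqref{eq:sobolev},
\[
Y\le O_p(\sqrt{\pi n})|(a,b)|-c\pi n|(a,b)|^2\le O_p(1).
\]
The likelihood ratio statistic is at most $2\sup Y$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop}}
\begin{proof}
\noindent\textit{(i)}
We use Titchmarsh's theorem \citep{titchmarsh}. If the convolution of two
integrable functions vanishes almost everywhere on $(0,T)$, then they vanish
almost everywhere on $(0,T_1)$ and $(0,T_2)$, respectively, for some
$T_1,T_2\ge0$ with $T_1+T_2\ge T$.

The density $\Lambda S$ of $\bar t$ is positive on $(0,T)$, so $\sigma=0$ implies
$g=0$ almost everywhere. The function $x\mapsto g(T-x)$ is the convolution of
$f^*$ with $x\mapsto\{(\Lambda/R^*-1)S\}(T-x)$. Since $f^*>0$ near zero,
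$\Lambda=R^*$ almost everywhere. That is,
\[
\mu-f_0^*+\int_0^t(h-f^*)(t-x)\Lambda(x)S(x)\dif x=0.
\]
Letting $t\to0$ gives $f_0^*=\mu$. A second use of Titchmarsh's theorem gives
$f^*=h$ almost everywhere. The converse is immediate.

\medskip\noindent\textit{(ii)}
Here $R=f_0+\beta F$, and $0<F(t)\le Ct$ for $t>0$. As a function of
$(f_0,\beta)\in[0,\infty)^2$, $K$ is upper semicontinuous and tends to $-\infty$
at infinity and at the origin. It is strictly concave, with negative definite
Hessian in the interior, because $F$ is not constant. Its maximizer cannot have
$f_0=0$, where
\[
\frac{\partial K}{\partial f_0}
=\int_0^T\Bigl(\frac{\Lambda}{\beta F}-1\Bigr)S\dif t=\infty.
\]
A maximizer with $\beta=0$ would have $f_0=\int\Lambda S/\int S$. At that point,
$\partial K/\partial\beta=\int(\Lambda/f_0-1)FS$ is positive by the correlation
assumption. The maximizer is therefore interior, and its Hessian remains negative
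definite in logarithmic coordinates. We have $J>0$ because $\beta^*>0$, and
$\rho>0$ because $\Lambda$ is not constant.

Finally, if $T\le\iota$, then $F$ is strictly increasing. If $h$ is nondecreasing
and not identically zero on $(0,T)$, then $\Lambda$ is nondecreasing and not
constant. The two are then positively correlated.
\end{proof}

\end{document}
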